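\documentclass[a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Co}{\mathit{Co}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\gks}{\gamma_{\mathrm{KS}}}

\title{How much mixing can a tree stand? Phase transitions for
phylogenetic mixtures with bounded branch lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Suppose that all sites evolve on one binary tree under the two state
  symmetric (CFN) model, and that each site has its own branch lengths,
  restricted only to lie in an interval $[f,g]$. We ask when the topology is
  identifiable, with no bound on the number of taxa or of mixture classes. For
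  $g\le 1/25$ we show that it is identifiable if and only if
  $\tanh f\ge (e^{g-f}-1)^2$. For all $f$ and $g$, the same inequality is the
  exact condition for telling every tree from its nearest neighbors. There is
  a critical width $\log 2$: every smaller width is tolerated by sufficiently
  long branches, while if $g-f\ge\log 2$ a mixture can exactly mimic an unmixed
  tree whose deep branching order is entirely different. These results come
  from an exact reduction of a clade to a single leaf. Finally, we find a
  second transition inside the identifiable region. For narrow intervals,
  $O(\log n)$ sites suffice to reconstruct a tree on $n$ taxa if the branches
  are shorter than the Kesten--Stigum length. If they are longer, any positive
  width raises the requirement from polynomial to at least
  $\exp(\Omega(\log^2 n))$.
\end{abstract}

\bigskip

Sites which share a history need not share branch lengths. This phenomenon,
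called heterotachy, can mislead standard methods of tree reconstruction
\cite{KT}, and in some cases it defeats every method. Steel, Sz\'ekely and Hendy
\cite{SSH} showed that mixtures on different trees can have the same
site-pattern frequencies. Explicit examples on four taxa were given by
\v{S}tefankovi\v{c} and Vigoda \cite{SV} and by Matsen and Steel \cite{MS}.

Matsen, Mossel and Steel \cite{MMS} studied the set of all CFN mixtures on a
given topology. It is a polytope whose vertices have branch lengths $0$ and
$\infty$, and for quartets the polytopes of different topologies overlap in much
of their volume. They ended by asking what remains of this picture when the
extreme branch lengths are replaced by reasonable ones. We take up this question
for trees of every size, using the bounds on branch lengths that are customary
in the theory of sequence length requirements.

\begin{defn}
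  Let $0<f<g$. For a binary phylogenetic tree $T$, let $\Co_{f,g}(T)$ be the
  convex hull of the CFN site-pattern distributions on $T$ with all branch
  lengths in $[f,g]$. The interval $[f,g]$ is \emph{identifiable} if
  $\Co_{f,g}(T)\cap\Co_{f,g}(T')=\emptyset$ for every two distinct binary trees
  $T$ and $T'$ on a common leaf set.
\end{defn}

This is also the condition for a statistically consistent method to exist under
``no common mechanism'' (see \cite{SIN}), where each site has arbitrary branch
lengths in $[f,g]$. If the polytopes are disjoint, one can choose the polytope
nearest to the observed frequencies. If two of them meet, then drawing the
branch lengths of each site from the corresponding mixtures gives
indistinguishable data.

Known positive results for large trees rest on other kinds of assumption. Rhodes
and Sullivant \cite{RS} (see also \cite{KS}) bound the number of classes and
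take generic parameters. Mossel and Roch work with branch lengths in $[f,g]$,
but treat a fixed number of randomly labeled trees \cite{MR1}, or classes which
are rescalings of one another \cite{MR2}. Allman, Rhodes and Sullivant
\cite{ARS} exclude mimicking when there are fewer classes than states. Closest
to our question is \cite{SV}, which shows that identifiability of unrestricted
mixtures amounts to the existence of a linear test, and which includes a quartet
test for a restricted CFN model. With bounded branch lengths, however, one
cannot simply pass to induced quartets, since a path of $k$ edges has a length
which is uncertain by $k(g-f)$.

In the first section we determine exactly how this uncertainty accumulates. A
clade with an interval of lengths on each edge is equivalent to a single leaf
with one interval, whose width is given by the recursion of the Ising model
(Theorem~\ref{thm:reduction}).

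In the second section this leads to the inequality
\begin{equation}
  \tanh f\;\ge\;\bigl(e^{g-f}-1\bigr)^2. \label{eq:main}
\end{equation}
It is necessary for identifiability, and it is the exact condition for
separating all pairs of trees that differ by a nearest neighbor interchange
(Theorem~\ref{thm:nni}). For $g\le 1/25$ it is necessary and sufficient for
identifiability (Theorem~\ref{thm:short}). For longer branches we do not
determine the whole boundary, but we show that an identifiable interval of width
$w$ exists if and only if $w<\log 2$, and that from width $\log 2$ onwards the
deep structure of a tree can be lost completely (Theorem~\ref{thm:width}).

The third section concerns the number of sites needed. Without mixing,
polynomially many sites suffice for any fixed $f$ and $g$ \cite{ESSW}, and the
Kesten--Stigum length $\gks=\frac14\log 2$ marks the passage from logarithmic to
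polynomial requirements \cite{M04,DMR}. We show that under arbitrarily slight
heterotachy it marks a passage from logarithmic to superpolynomial requirements
(Theorem~\ref{thm:length}). All logarithms are natural.

\section{Mixture polytopes with bounded branch lengths}

\subsection{Fourier coordinates}

We take the two states to be $\pm1$ and write $\sigma_v$ for the state of a
vertex $v$. An edge of length $\gamma_e$ has fidelity $\theta_e=e^{-2\gamma_e}$,
and the state changes along it with probability $(1-\theta_e)/2$. A distribution
of states on the leaf set $X$ is determined by the linear coordinates
$q_A=\EE\prod_{i\in A}\sigma_i$ for $A\subseteq X$. Call a set even or odd
according to its size. Under the CFN model $q_A=0$ for odd $A$, and for even $A$
\begin{equation}
  q_A(T,\gamma)=\prod_{e\in P(T,A)}e^{-2\gamma_e}, \label{eq:q}
\end{equation}
where $P(T,A)$ is the set of edges with an odd number of members of $A$ on each
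side \cite[Section~8.6]{SS}.

We will use (\ref{eq:q}) for all real lengths, including negative ones. Given a
compact interval of lengths for each edge, $\Co(T)$ denotes the convex hull of
the resulting vectors $q(T,\gamma)$. It is a polytope, as (\ref{eq:q}) is affine
in each fidelity. Since $q_\emptyset=1$, several such polytopes have a common
point whenever the cones they generate have a common nonzero point.

\begin{obs} \label{obs:shift}
  Let $S\subset X$ and let $a$ be real. The invertible linear map which
  multiplies $q_A$ by $e^{2a}$ whenever $A\cap S$ is odd subtracts $a$ from the
  length of the edge $S\,|\,X\setminus S$, in every tree having this split.
  \qed
\end{obs}

We call this map a \emph{shift}. When trees share a split, its interval can thus
be translated without affecting whether their polytopes meet.

\subsection{Replacing a clade by a leaf}

A \emph{clade} $U$ is a rooted binary tree together with an extra edge above its
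root, the \emph{stem}. Unless it has only one leaf, it consists of its stem and
two \emph{child} clades $U_1$ and $U_2$. Each edge of a tree $T$ is the stem of
two clades, one on either side. We call their leaf sets \emph{sides} of $T$, and
when the tree is understood we identify a clade with its leaf set.

For $B\subseteq U$ of either parity, let $u_B$ be the product of the fidelities
of those edges of $U$, stem included, which have an odd number of members of $B$
below them. If $U$ is a clade of $T$, then
\begin{equation}
  q_A=u_{A\cap U}\; r_{A\setminus U}, \label{eq:factor}
\end{equation}
where the second factor involves only edges outside $U$.

For real $h$ and $h'$ put
\[
  h\circ h'=\frac12\log\frac{\cosh(h+h')}{\cosh(h-h')},
  \qquad\hbox{so that}\qquad
  e^{-2(h\circ h')}=\frac{e^{-2h}+e^{-2h'}}{1+e^{-2h-2h'}}.
\]
This operation is symmetric, and odd in each variable. Its derivative in $h$ is
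$\frac12(\tanh(h+h')-\tanh(h-h'))$, which has the sign of $h'$ and absolute
value at most $|h'|$. In particular the operation is increasing on positive
arguments, and $|h\circ h'|=|h|\circ|h'|\le|hh'|$.

\begin{defn}
  Let $U$ be a clade with stem $e$. Given lengths $\gamma$ on its edges, or
  intervals of half-widths $\delta$, its \emph{effective length} and its
  \emph{radius} are defined respectively by
  \[
    h(U)=\gamma_e+h(U_1)\circ h(U_2),\qquad
    \rho(U)=\delta_e+\rho(U_1)\circ\rho(U_2).
  \]
  The second terms are omitted if $U$ has one leaf.
\end{defn}

The next two lemmas show that the radius is both an upper and a lower bound for
the uncertainty carried by a clade.

\begin{lem} \label{lem:sum}
  For any real lengths on $U$,
  \[
    \sum_{B\ \mathrm{odd}}u_B=e^{-2h(U)}\sum_{B\ \mathrm{even}}u_B .
  \]
  If $|\gamma_e|\le\delta_e$ for every edge, then $|h(U)|\le\rho(U)$.
\end{lem}

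\begin{proof}
  Both statements are clear for one leaf. Otherwise let $E_i$ and $O_i$ be the
  even and odd sums for $U_i$. The sums for $U$ are $E_1E_2+O_1O_2$ and
  $e^{-2\gamma_e}(O_1E_2+E_1O_2)$, where $e$ is the stem. Both statements follow
  by induction.
\end{proof}

\begin{lem} \label{lem:mimic}
  Give each edge of $U$ the interval $[-\delta_e,\delta_e]$, and let
  $|h|\le\rho(U)$. There is a mixture of lengths from these intervals under
  which the mean of $u_B$ is $1$ for every even $B$ and $e^{-2h}$ for every odd
  $B$.
\end{lem}

\begin{proof}
  We use induction, the case of one leaf being clear. By continuity we can write
  $h=\gamma+h_1\circ h_2$, with $\gamma$ in the interval of the stem and
  $|h_i|\le\rho(U_i)$. Give the stem length $\gamma$. Choose a sign $s=\pm1$
  with probability
  \[
    \frac{e^{s(h_1+h_2)}}{2\cosh(h_1+h_2)},
  \]
  and then use, independently on $U_1$ and $U_2$, the mixtures for $sh_1$ and
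  $sh_2$. If $B$ meets both children in even sets, the mean of $u_B$ is $1$. If
  it meets both in odd sets, the mean is $\EE\, e^{-2s(h_1+h_2)}=1$. If it meets
  only $U_i$ in an odd set, the mean is
  \[
    e^{-2\gamma}\,\EE\, e^{-2sh_i}
    =e^{-2\gamma}\,\frac{\cosh(h_1-h_2)}{\cosh(h_1+h_2)}=e^{-2h}. \qedhere
  \]
\end{proof}

Undoing the shifts, Lemma~\ref{lem:mimic} says that mixing within the intervals
can mimic an unmixed clade whose stem is displaced from its midpoint by any
amount up to $\rho(U)$, all other edges being at their midpoints.

\begin{thm} \label{thm:reduction}
  Let $T_1,\ldots,T_k$ be trees on $X$ with intervals on their edges. Suppose
  that they contain a common clade $U$, with the same intervals on $U$. Obtain
  $T_i/U$ by replacing $U$ with one leaf whose pendant edge has the interval
  $[-\rho(U),\rho(U)]$. Then
  \[
    \bigcap_i\Co(T_i)\ne\emptyset
    \quad\Longleftrightarrow\quad
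    \bigcap_i\Co(T_i/U)\ne\emptyset .
  \]
\end{thm}

\begin{proof}
  By Observation~\ref{obs:shift} we may center all the intervals of $U$ at zero.
  For even $A\subseteq X$, let $\bar A$ be $A\setminus U$, together with the new
  leaf if $A\cap U$ is odd.

  Consider the linear map which adds up the coordinates $q_A$ having the same
  $\bar A$. By (\ref{eq:factor}) and Lemma~\ref{lem:sum}, it sends each
  $q(T_i,\gamma)$ to a positive multiple of a point of $\Co(T_i/U)$. It does not
  depend on $i$, so it sends a common point of the $\Co(T_i)$ to a common
  nonzero point of the cones over the $\Co(T_i/U)$.

  Conversely, consider the linear map $\bar q\mapsto q$ given by
  $q_A=\bar q_{\bar A}$. By (\ref{eq:factor}) and Lemma~\ref{lem:mimic}, it sends
  $\Co(T_i/U)$ into $\Co(T_i)$ for every $i$.
\end{proof}

From now on every edge starts with the interval $[f,g]$, and we put
\[
  c=\frac{f+g}{2},\qquad \delta=\frac{g-f}{2}.
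\]
Let $\rho_d$ be the radius of the complete clade of depth $d$, which has $2^d$
leaves.

\begin{prop} \label{prop:radius}
  If $g-f\ge\log2$, then $\rho_d\to\infty$. If $g-f<\log 2$, define $\rho_*$ by
  \[
    \tanh 2\rho_*=e^{g-f}-1 .
  \]
  Then every clade has radius less than $\rho_*$, and $\rho_d\to\rho_*$.
\end{prop}

\begin{proof}
  We have $\rho_0=\delta$ and $\rho_{d+1}=\delta+\frac12\log\cosh2\rho_d$, so the
  sequence increases. A fixed point of this recursion is a solution of
  $e^{2\delta}=e^{2\rho}/\cosh2\rho=1+\tanh2\rho$. There is none if
  $2\delta\ge\log2$, and otherwise $\rho_*$ is the only one. In the latter case
  $\delta<\rho_*$, and the bound for all clades follows by induction from
  $\rho_*=\delta+\rho_*\circ\rho_*$.
\end{proof}

\noindent{\bf Remark} \ The number $e^{-2\rho(U)}$ is the mean state at the top
of the stem, given that all leaves are in state $+1$, when every edge has
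fidelity $e^{-(g-f)}$. The width $\log2$ therefore corresponds to the classical
critical fidelity $1/2$ of the Ising model on the binary tree \cite{Lyons}. The
role of temperature is played by the width of the interval rather than by the
branch lengths.

\section{The identifiability threshold}

\subsection{Nearest neighbor interchanges}

On the quartet tree $12|34$, with pendant lengths $h=(h_1,\ldots,h_4)$ and
internal length $\gamma$, equation (\ref{eq:q}) gives
\begin{equation}
  q_{12}+q_{34}-q_{13}-q_{24}=2e^{-(h_1+h_2+h_3+h_4)}\,\psi(h,\gamma),
  \label{eq:quartet}
\end{equation}
where
\[
  \psi(h,\gamma)=\cosh(h_1+h_2-h_3-h_4)-e^{-2\gamma}\cosh(h_1-h_2+h_3-h_4).
\]
The two class mixture in the next proof has the alternating form used in
\cite{KT,SV}.

\begin{lem} \label{lem:quartet}
  Give the trees $12|34$ and $13|24$ the pendant intervals $[-\rho,\rho]$ and
  the internal interval $[f,g]$. Their polytopes meet if and only if
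  $\cosh4\rho\ge e^{2f}$.
\end{lem}

\begin{proof}
  If $\cosh4\rho<e^{2f}$ then $\psi>0$. The linear form (\ref{eq:quartet}) is
  therefore positive on the first polytope and, exchanging $2$ and $3$, negative
  on the second.

  Otherwise choose $0<r\le\rho$ with $\cosh4r=e^{2f}$. On $12|34$ take internal
  length $f$, and mix the pendant lengths $\pm(r,-r,r,-r)$ with equal weights.
  This gives
  \[
    q_{12}=q_{34}=q_{13}=q_{24}=q_{1234}=1,\qquad q_{14}=q_{23}=e^{-2f}.
  \]
  The same vector arises on $13|24$ from the pendant lengths $\pm(r,r,-r,-r)$.
\end{proof}

\begin{thm} \label{thm:nni}
  The polytopes $\Co_{f,g}(T)$ and $\Co_{f,g}(T')$ are disjoint for all pairs of
  binary trees which differ by one nearest neighbor interchange (NNI) if and
  only if (\ref{eq:main}) holds.
\end{thm}

\begin{proof}
  Since $\tanh^2 2\rho=(\cosh4\rho-1)/(\cosh4\rho+1)$, inequality
  (\ref{eq:main}) is equivalent to
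  \begin{equation}
    g-f<\log2\quad\hbox{and}\quad\cosh4\rho_*\le e^{2f}. \label{eq:main2}
  \end{equation}
  Two trees which differ by an NNI are made of the same four clades, joined in
  two different ways. Reduce these clades to leaves by
  Theorem~\ref{thm:reduction}. If (\ref{eq:main2}) holds, then the largest of
  the four radii satisfies $\cosh4\rho<e^{2f}$ by
  Proposition~\ref{prop:radius}, and the polytopes are disjoint by
  Lemma~\ref{lem:quartet}. If it fails, then $\cosh4\rho_d\ge e^{2f}$ for large
  $d$, and four complete clades of depth $d$ give polytopes which meet.
\end{proof}

\subsection{The critical width}

A two class mixture can mimic an unmixed tree only if that tree is at most one
NNI away \cite{MMS}. We now show that no such restriction holds for general
mixtures once $g-f\ge\log2$, even though the ratio $g/f$ may then be as close to
one as we like. For a tree $R$ on $\{1,\ldots,m\}$, let $R^{(d)}$ be obtained by
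replacing leaf $i$ and its pendant edge with a fixed complete clade $U_i$ of
depth $d$, for each $i$.

\begin{thm} \label{thm:width}
  \begin{itemize}
  \item[(i)] If $e^{g-f}-1\le\tanh(f/2)$, then $[f,g]$ is identifiable. Hence
    for each $w<\log2$ the interval $[f,f+w]$ is identifiable for all
    sufficiently large $f$.
  \item[(ii)] If $g-f\ge\log2$, then for each $m\ge4$ there is a $d$ with the
    following property. For any binary trees $R$ and $S$ on $\{1,\ldots,m\}$,
    the unmixed distribution on $S^{(d)}$ with all branch lengths equal to $c$
    belongs to $\Co_{f,g}(R^{(d)})$.
  \end{itemize}
\end{thm}

\begin{proof}
  (i) The hypothesis says that $\rho_*$ exists and $4\rho_*\le f$. Let
  $T\ne T'$. Apply Theorem~\ref{thm:reduction} to each leaf, and then to a
  cherry common to the two trees for as long as there is one. The trees remain
  distinct, so they keep at least four leaves. At the end their internal
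  intervals are $[f,g]$, and their pendant intervals lie in $(-\rho_*,\rho_*)$.
  Let $\{a,b\}$ be a cherry of the first tree. In the second tree the path from
  $a$ to $b$ contains an internal edge. Thus $q_{ab}>e^{-4\rho_*}$ on the first
  polytope, while $q_{ab}<e^{4\rho_*-2f}\le e^{-4\rho_*}$ on the second.

  (ii) For an even set $A$ of leaves, let $\bar A$ be the set of those $i$ for
  which $A\cap U_i$ is odd. With all lengths equal to $c$, the ratio
  $q_A(S^{(d)})/q_A(R^{(d)})$ is a positive number $z_{\bar A}$ which depends
  only on $\bar A$, $R$, $S$ and $c$. This defines $z_B$ for even
  $B\subseteq\{1,\ldots,m\}$, with $z_\emptyset=1$. Put $z_B=1$ for odd $B$.

  For $0<\epsilon<1$ there is a unique signed measure on the points
  $x\in\{\epsilon,1/\epsilon\}^m$ under which $\prod_{i\in B}x_i$ has integral
  $z_B$ for every $B$. The indicator function of the point with $x_i=1/\epsilon$
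  exactly for $i\in B$ is
  \[
    (1-\epsilon^2)^{-m}\prod_{i\in B}\epsilon(x_i-\epsilon)
    \prod_{i\notin B}(1-\epsilon x_i).
  \]
  Expanding the product shows that this point has mass
  $\epsilon^{|B|}(z_B+O(\epsilon))$. Fix $\epsilon$ so small that the measure is
  a probability measure for each of the finitely many pairs $R,S$.

  By Proposition~\ref{prop:radius} we can choose $d$ with
  $e^{-2\rho_d}\le\epsilon$. Draw $x$ from the measure just constructed, and use
  Lemma~\ref{lem:mimic} independently on each $U_i$, with $e^{-2h}=x_i$ and with
  $c$ added back to every length. Give the remaining edges of $R^{(d)}$ length
  $c$. This mixture has all its lengths in $[f,g]$, and its coordinates are
  $z_{\bar A}\,q_A(R^{(d)})=q_A(S^{(d)})$.
\end{proof}

\noindent{\bf Remark} \ The critical width cannot be seen on trees of bounded
size. A clade with at most $n$ leaves has radius at most $n\delta$, because
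$\rho\circ\rho'\le\min(\rho,\rho')$. The proof of (i) therefore separates all
trees on $n$ leaves, for any width, once $f>4n\delta$.

\subsection{Short branches: arbitrary pairs of trees}

Two trees need not share any clade with more than one leaf, and then
Theorem~\ref{thm:reduction} gives no information. Nevertheless, when the
branches are short, no pair of trees has a worse threshold than the pairs of
Theorem~\ref{thm:nni}.

\begin{thm} \label{thm:short}
  Let $0<f<g\le1/25$. Then $[f,g]$ is identifiable if and only if
  $\tanh f\ge(e^{g-f}-1)^2$.
\end{thm}

For example, if every branch has length at least $0.001$ at every site, then the
largest upper bound which guarantees identifiability is about $0.032$. As
$g\to0$ the threshold is $f\sim g^2$.

To construct linear tests we regard the Fourier coordinates themselves as
probabilities. Given a tree with real lengths, choose an even set $A$ with
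probability proportional to $q_A$, and write $\av{\cdot}$ for the expectation.
For a function $\phi$ of $A$ and a constant $\kappa$, the sign of
$\av{\phi}-\kappa$ is the sign of the linear form $\sum_A(\phi(A)-\kappa)q_A$. So
two polytopes are disjoint if $\av\phi>\kappa$ for all allowed lengths on one
tree and $\av\phi<\kappa$ for all allowed lengths on the other.

Our tests will be made from the functions $\chi_S(A)=(-1)^{|A\cap S|}$. Note that
$\chi_S=\chi_{X\setminus S}$. Equation (\ref{eq:factor}) and Lemma~\ref{lem:sum}
give two rules for computing with them.
\begin{itemize}
\item[(R1)] If $S$ is a side and the clade $X\setminus S$ has children $S'$ and
  $S''$, then $\av{\chi_S}=\tanh\bigl(h(S)+h(S')\circ h(S'')\bigr)$. If
  $X\setminus S$ is a single leaf, the second term is omitted.
\item[(R2)] Let $V$ and $V'$ be disjoint sides. Given $A\setminus(V\cup V')$,
  $\chi_V$ and $\chi_{V'}$, the sets $A\cap V$ and $A\cap V'$ are independent.
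  If $V$ has children $V_1$ and $V_2$, the conditional mean of $\chi_{V_1}$ is
  $\tanh\bigl(h(V_1)+h(V_2)\chi_V\bigr)$.
\end{itemize}

\begin{lem} \label{lem:small}
  Suppose that $|\gamma_e|\le g\le1/25$ on every edge of a binary tree, and put
  $H=1.05g$. Then $|h(U)|\le H$ for every clade. For every proper nonempty
  $S\subset X$ we have $|\av{\chi_S}|\le1.1g$, and if $S$ is not a side then
  $|\av{\chi_S}|\le4H^2$.
\end{lem}

\begin{proof}
  The first claim follows by induction from $g+H^2\le H$. For a side $S$, rule
  (R1) then gives $|\av{\chi_S}|\le H+H^2\le1.1g$.

  Suppose $S$ is not a side. As the tree is binary, it has a split incompatible
  with $S\,|\,X\setminus S$. Within each side of that split take a minimal clade
  meeting both $S$ and its complement, and call these $V$ and $V'$. By
  minimality, $V\cap S$ is a child of $V$ and $V'\cap S$ is a child of $V'$.
  Under the conditioning of (R2), $\chi_S$ is a fixed sign times
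  $\chi_{V\cap S}\chi_{V'\cap S}$. Hence $|\av{\chi_S}|\le(2H)^2\le 1.1g$.
\end{proof}

Now let $T\ne T'$, and call an edge \emph{shared} if its split belongs to both
trees. Consider a vertex $v$ of $T'$ which meets exactly one unshared edge. Its
other two edges lead to disjoint sets $S_1$ and $S_2$ which are sides of both
trees, while $S=S_1\cup S_2$ is a side of $T'$ only. In $T$ the stems of $S_1$
and $S_2$ are joined by a path with $r\ge2$ vertices, from which hang clades
$Y_1,\ldots,Y_r$ in order. Call $v$ \emph{simple} if $r=2$ and both $Y_1$ and
$Y_2$ are sides of $T'$. In the next two lemmas we assume (\ref{eq:main}) and
$g\le1/25$.

\begin{lem} \label{lem:nonsimple}
  If some such vertex is not simple, then
  $\Co_{f,g}(T)\cap\Co_{f,g}(T')=\emptyset$.
\end{lem}

\begin{proof}
  Shift the stems of $S_1$ and $S_2$ by $c$, and leave all other edges alone. In
  both trees we then have
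  \[
    |h(S_i)|\le\eta:=\delta+H^2\le0.55g,
  \]
  and every clade disjoint from $S$ has nonnegative effective length. If $r\ge3$
  put $\phi=\chi_S$. If $r=2$ we may assume that $Y_2$ is not a side of $T'$, and
  we put $\phi=\chi_S-H\chi_{Y_2}$.

  On $T'$, rule (R1) gives $\av{\chi_S}\ge\tanh(f-\eta^2)\ge\tanh f-\eta^2$. By
  Lemma~\ref{lem:small}, in both cases
  \begin{equation}
    \av\phi\ge\tanh f-\eta^2-4H^3\ge\tanh f-\eta^2-4.7g^3. \label{eq:lower}
  \end{equation}

  On $T$, apply (R2) with $V=S_1\cup Y_1$ and $V'=S_2\cup Y_r$. For $s=\pm1$,
  \[
    \tanh(h+h's)=\frac{\sinh2h+s\sinh2h'}{\cosh2h+\cosh2h'} .
  \]
  So the conditional means of $\chi_{S_1}$ and $\chi_{S_2}$ have the forms
  $\alpha_1+\beta_1\chi_V$ and $\alpha_2+\beta_2\chi_{V'}$, where
  $|\alpha_i|\le\eta$, $0\le\beta_1\le H$ and $0\le\beta_2\le\tanh h(Y_r)\le H$.
  Multiplying them and using Lemma~\ref{lem:small}, we get
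  \[
    \av{\chi_S}\le\eta^2+2\eta H(1.1g)+\beta_1\beta_2\av{\chi_{V\cup V'}}
    \le\eta^2+1.3g^3+\beta_1\beta_2\av{\chi_{V\cup V'}} .
  \]
  If $r\ge3$ then $V\cup V'\ne X$, and the last term is at most
  $H^2(1.1g)\le1.3g^3$. If $r=2$, rule (R1) gives
  $\tanh h(Y_2)\le\av{\chi_{Y_2}}+H^2$, so the last term is at most
  $H\av{\chi_{Y_2}}+1.3g^3$. In both cases
  \begin{equation}
    \av\phi\le\eta^2+2.6g^3. \label{eq:upper}
  \end{equation}

  It remains to compare the two bounds. By (\ref{eq:main}) we have
  $\tanh f\ge(g-f)^2=4\delta^2$. Considering $f\le g^2$ and $f>g^2$ separately,
  we also get $\tanh f\ge0.9g^2$. Moreover
  $2\eta^2=2\delta^2+4\delta H^2+2H^4\le2\delta^2+2.4g^3$. The bound
  (\ref{eq:lower}) therefore exceeds the bound (\ref{eq:upper}) by at least
  \[
    \tfrac12\tanh f-9.7g^3\ge(0.45-9.7g)\,g^2>0. \qedhere
  \]
\end{proof}

\begin{lem} \label{lem:simple}
  If every such vertex is simple, then
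  $\Co_{f,g}(T)\cap\Co_{f,g}(T')=\emptyset$.
\end{lem}

\begin{proof}
  The unshared edges of $T'$ form a forest, and each component contains a vertex
  $v$ meeting exactly one of them. As $v$ is simple, the sets $S_1,S_2,Y_1,Y_2$
  partition $X$ and are sides of both trees. So the component is a single edge
  $e'$, and the same four sets surround an unshared edge $e$ of $T$. These sets
  determine $e'$, and the two trees have equally many unshared edges. Hence
  $e'\mapsto e$ is a bijection, and no two unshared edges are adjacent in either
  tree.

  Shift every shared edge by $c$. Write $\chi_e$ for the function $\chi_S$ of
  either side of $e$, and put
  \[
    \phi=\sum_{e\ \mathrm{unshared\ in}\ T}(\chi_e-\chi_{e'}).
  \]
  We show that $\av\phi>0$ on $T$. By symmetry $\av\phi<0$ on $T'$, which will
  prove the lemma.

  Number the four clades of $T$ around $e$ so that $e$ is $12|34$ and $e'$ is
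  $13|24$, and let $h^e$ be the vector of their effective lengths. By
  Lemma~\ref{lem:sum}, the parities of $A$ in these clades are distributed as on
  a quartet with pendant lengths $h^e$. Dividing (\ref{eq:quartet}) by the sum of
  the eight quartet coordinates gives
  \begin{equation}
    \av{\chi_e-\chi_{e'}}=\frac{2\psi(h^e,\gamma_e)}{Z_e},\qquad 2\le Z_e\le5.
    \label{eq:term}
  \end{equation}
  Here $Z_e$ is a sum of four hyperbolic cosines with arguments in $[-4H,4H]$,
  two of them multiplied by $e^{-2\gamma_e}$.

  Call an unshared edge of $T$ \emph{long} if $\gamma_e>\delta$, and let $k$ be
  the number of long edges. A long edge has $\gamma_e\ge\max(f,\delta)\ge g/3$.
  Since $\cosh4H\le e^{8H^2}$, it has
  \[
    \psi(h^e,\gamma_e)\ge1-e^{-2g/3+8H^2}\ge0.3g .
  \]
  The long edges thus contribute at least $0.12gk$ to $\av\phi$.

  To treat the other edges, let $\hat h$ denote effective lengths computed after
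  giving every long edge length zero. All lengths then lie in
  $[-\delta,\delta]$, so $|\hat h(U)|<\rho_*$ for every clade. By
  (\ref{eq:main2}), $\psi(\hat h^e,\gamma_e)>0$. On $[-H,H]^4$ each partial
  derivative of $\psi$ in $h$ is at most $2\sinh4H\le9g$ in absolute value.
  Therefore (\ref{eq:term}) gives
  \begin{equation}
    \av{\chi_e-\chi_{e'}}>-9g\,\|h^e-\hat h^e\|_1 . \label{eq:harm}
  \end{equation}

  Put $\Delta(U)=|h(U)-\hat h(U)|$, and let $\Delta$ be the sum of these numbers
  over all clades of $T$. The recursion for effective lengths gives
  \[
    \Delta(U)\le g\cdot1(\hbox{the stem of $U$ is long})
    +H\bigl(\Delta(U_1)+\Delta(U_2)\bigr).
  \]
  Each edge is the stem of two clades, and each clade is a child of at most two.
  Hence $\Delta\le2gk+2H\Delta$, and so $\Delta\le2.2gk$. Summing the same
  inequality over only the clades with shared stems gives a total of at most
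  $2H\Delta\le5g^2k$. The four clades around an unshared edge have shared stems,
  and no clade occurs in this way for two unshared edges. Thus
  $\sum_e\|h^e-\hat h^e\|_1\le5g^2k$.

  If $k=0$, every term of $\av\phi$ is positive by (\ref{eq:harm}). If $k>0$,
  then $\av\phi\ge(0.12-45g^2)\,gk>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
  Necessity is contained in Theorem~\ref{thm:nni}, and sufficiency follows from
  Lemmas~\ref{lem:nonsimple} and~\ref{lem:simple}.
\end{proof}

\section{Sequence length}

By Theorem~\ref{thm:width}(i), every positive length is the midpoint of an
identifiable interval. In this section we show that the amount of data needed
depends sharply on whether that length is below or above $\gks=\frac14\log2$,
the length at which $2\theta^2=1$.

\begin{thm} \label{thm:length}
  \begin{itemize}
  \item[(i)] Let $0<f<g$ with $g>\gks$. There is an $a>0$ such that, for all
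    large $n$, two distinct binary trees on $n$ leaves carry mixtures with
    lengths in $[f,g]$, and with $O(\log^4n)$ classes, whose total variation
    distance is at most $e^{-a\log^2n}$. Consequently any method which finds the
    tree with probability $2/3$ needs at least $\frac13e^{a\log^2n}$ independent
    sites.
  \item[(ii)] Let $0<\gamma<\gks$. There are an $\epsilon>0$ and a randomized
    polynomial time algorithm which reconstructs any binary tree on $n$ leaves,
    with probability at least $1-1/n$, from $O(\log n)$ independent sites, each
    having its own arbitrary branch lengths in
    $[\gamma-\epsilon,\gamma+\epsilon]$.
  \end{itemize}
\end{thm}

\subsection{Above the Kesten--Stigum length}

When the interval is identifiable we cannot match all the Fourier coordinates of
two trees. We will instead match those of order up to a multiple of $\log n$, and
then suppress the others with noise. The first lemma rests on the integral
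estimate which Newman \cite{Newman} used to bound the rational approximation of
$|x|$.

\begin{lem} \label{lem:newman}
  Let $\Lambda>1$, let $J=[t_0,t_1]$ with $0<t_0<t_1$, and let $D$ be a positive
  integer such that
  \[
    \frac{\pi^2}{2}D<\log\frac{t_1}{t_0}\,\log\frac{\Lambda+1}{\Lambda-1}.
  \]
  There are probability measures $\nu_+$ and $\nu_-$ on $J$, each with at most
  $D+1$ points of support, such that for $k\le D$ the ratio
  $\int t^k d\nu_+/\int t^k d\nu_-$ is $1$ if $k$ is even and $\Lambda$ if $k$ is
  odd.
\end{lem}

\begin{proof}
  Let $K$ be the convex hull of $\{(t,t^2,\ldots,t^D):t\in J\}$, and obtain $K'$
  from $K$ by multiplying the odd coordinates by $\Lambda$. By Carath\'eodory's
  theorem it suffices to show that $K$ meets $K'$. If not, a separating
  hyperplane gives an even polynomial $E$ and an odd polynomial $O$, of degree at
  most $D$, with $O<E<\Lambda O$ on $J$. Then $O>0$ on $J$, and $p=E+O$ satisfies
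  \[
    \frac{p(t)}{p(-t)}=\frac{E(t)+O(t)}{E(t)-O(t)}>\frac{\Lambda+1}{\Lambda-1}
    \qquad(t\in J).
  \]
  Integrate the logarithm against $dt/t$. A nonzero complex root $z$ of $p$
  contributes
  \[
    \int_J\log\left|\frac{t-z}{t+z}\right|\frac{dt}{t}
    \le\int_0^\infty\log\left|\frac{t+|z|}{t-|z|}\right|\frac{dt}{t}
    =\frac{\pi^2}{2},
  \]
  and a root at zero contributes nothing. This contradicts the bound on $D$.
\end{proof}

\begin{lem} \label{lem:match}
  Let $0<f<g$. There is a $b>0$ such that the following holds for all large $L$,
  with $D=\lfloor bL\rfloor$. Two distinct binary trees on $2^{L+1}$ leaves carry
  mixtures with lengths in $[f,g]$, and with at most $2(D+1)^4$ classes, whose
  coordinates $q_A$ agree whenever $|A|\le D$.
\end{lem}

\begin{proof}
  Take a complete clade with levels of edges $0,\ldots,L-1$, the stem being
  level $0$. For $t\in J=[e^{-2gL},e^{-2fL}]$ put
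  \[
    y_j=(1-\alpha)e^{-4g(L-j)}+\alpha e^{-4f(L-j)}\qquad(0\le j\le L),
  \]
  where $\alpha\in[0,1]$ is chosen so that $y_0=t^2$. Each $y_j$ is an affine
  function of $t^2$, and $y_L=1$. Since $e^{-4g}\le y_j/y_{j+1}\le e^{-4f}$, we
  may give every edge of level $j$ the fidelity $(y_j/y_{j+1})^{1/2}$.

  For a set $B$ of leaves, let $k_j$ be the number of edges of level $j$ with an
  odd number of members of $B$ below them. Then $k_0\in\{0,1\}$ is the parity of
  $B$, each $k_j-k_{j-1}$ is even and nonnegative, and $k_{L-1}=|B|$. Therefore
  \[
    u_B=t^{k_0}\prod_{j=1}^{L-1}y_j^{(k_j-k_{j-1})/2}
  \]
  is a polynomial in $t$ of degree at most $|B|$, with the same parity as $B$.

  Choose $r>0$ with $\cosh4r=e^{2f}$, and apply Lemma~\ref{lem:newman} with
  $\Lambda=e^{4r}$. As $\log(t_1/t_0)=2(g-f)L$, we can take
  $D=\lfloor bL\rfloor$ for some $b>0$ depending only on $f$ and $g$. For
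  $|B|\le D$ there is then a number $w_B$ such that the mean of $u_B$ under
  $\nu_\pm$ is $w_B$ if $B$ is even and $e^{\pm2r}w_B$ if $B$ is odd.

  Join four such clades $U_1,\ldots,U_4$ by an edge of length $f$, either as
  $12|34$ or as $13|24$. Choose signs $\pm(+,-,+,-)$ in the first case and
  $\pm(+,+,-,-)$ in the second, with equal probabilities. Then draw the
  parameter of each clade independently from $\nu_+$ or $\nu_-$, according to its
  sign. For even $A$ with $|A|\le D$, the coordinate $q_A$ is
  $\prod_iw_{A\cap U_i}$ times a coordinate of the quartet mixture in the proof
  of Lemma~\ref{lem:quartet}. It is thus the same for both trees.
\end{proof}

The next lemma is a standard non-reconstruction estimate (see \cite{EKPS}); we
include its short proof.

\begin{lem} \label{lem:ks}
  Consider a rooted binary tree with fidelity $\theta<1$ on every edge and with
  all leaves at depth at least $d$. Write the law of the leaf states, given the
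  root state $\sigma$, as $\mu+\sigma\xi$. Then $\|\mu\|_1=1$ and
  $\|\xi\|_1\le(2\theta^2)^{d/2}$.
\end{lem}

\begin{proof}
  The vector $\mu$ is the unconditional law. Let $I=\sum\xi^2/\mu$, summed over
  leaf patterns, so that $\|\xi\|_1^2\le I\le1$. For the two subtrees below the
  root put $m_i=\theta\xi_i/\mu_i$. Under $\mu_1\otimes\mu_2$ these are
  independent symmetric variables in $(-1,1)$, and we have
  $\mu=\mu_1\mu_2(1+m_1m_2)$ and $\xi=\mu_1\mu_2(m_1+m_2)$. Averaging over the
  sign of $m_2$,
  \[
    I=\EE\,\frac{(m_1+m_2)^2}{1+m_1m_2}
    =\EE\,\frac{m_1^2+m_2^2-2m_1^2m_2^2}{1-m_1^2m_2^2}
    \le\EE\,(m_1^2+m_2^2)=\theta^2(I_1+I_2).
  \]
  Induction on $d$ gives $I\le(2\theta^2)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}(i)]
  Since $2e^{-4g}<1$, there is an integer $C$ with $(2e^{-4g})^{C/2}\le1/8$. Let
  $L$ be the largest integer with $2^{L+1+CL}\le n$, and take the mixtures of
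  Lemma~\ref{lem:match}. Below each of their $2^{L+1}$ leaves $v$ attach a rooted
  binary tree with all lengths equal to $g$ and all leaves at depth at least
  $CL$. Use the same attachments in both trees, with $n$ leaves in total. In the
  notation of Lemma~\ref{lem:ks}, each of the two new distributions has the form
  \[
    \sum_Aq_A\bigotimes_{v\in A}\xi_v\otimes\bigotimes_{v\notin A}\mu_v,
  \]
  where the $q_A\in[0,1]$ are the coordinates of the old mixture and
  $\|\xi_v\|_1\le8^{-L}$. The terms with $|A|\le D$ agree, so the $\ell_1$
  distance between the distributions is at most
  \[
    \sum_{j>D}\bigl(2^{L+1}8^{-L}\bigr)^j\le\sum_{j>D}2^{-Lj}\le2^{-LD}.
  \]
  Both $L$ and $D$ are of order $\log n$, which gives the first assertion. For
  $k$ independent sites the total variation distance is at most $k$ times that
  for one site, and success with probability $2/3$ on both trees requires a
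  distance of at least $1/3$.
\end{proof}

\subsection{Below the Kesten--Stigum length}

Here we follow Mossel \cite{M98,M04} in estimating ancestral states by recursive
majority and building the tree from the leaves inwards. The additional difficulty
is that the accuracy of an estimate differs from site to site, and so cannot be
measured from the data. We show that the recursion keeps it nearly constant.

\begin{lem} \label{lem:majority}
  Let $0<\gamma<\gks$. There are $m>0$ and $0<\epsilon\le\zeta\le\gamma/8$ such
  that every rooted binary tree $W$ has a randomized estimator
  $\hat\sigma_W\in\{\pm1\}$, computable in polynomial time from $W$ and its leaf
  states, with the following property. For any lengths in
  $[\gamma-\epsilon,\gamma+\epsilon]$, if $\sigma$ is the root state, then
  $\EE[\hat\sigma_W\mid\sigma]=y_W\sigma$ with $me^{-\zeta}\le y_W\le me^{\zeta}$.
\end{lem}

\begin{proof}
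  Let $\theta=e^{-2\gamma}$ and $N=2^L\ge4$. The majority of
  $z_1,\ldots,z_N\in\{\pm1\}$, with ties broken by a fair coin, has mean
  \[
    \mathrm{sgn}(z_1+\cdots+z_N)=\sum_{A\ \mathrm{odd}}M_{|A|}\prod_{v\in A}z_v .
  \]
  For uniform signs let $G$ be the event $|z_2+\cdots+z_N|=1$. Then
  $M_1=\frac12\PP(G)$, which is of order $N^{-1/2}$, and
  $M_3=M_1\EE[z_2z_3\mid G]=-M_1/(N-1)<0$. Since $2\theta^2>1$, we can fix $L$
  such that $\alpha=NM_1\theta^L>1$.

  On a complete tree of depth $L$, suppose that the state at each bottom vertex
  $v$ is observed through independent symmetric noise of fidelity $y_v$. The
  majority of the observations has correlation
  \[
    \Phi=\sum_{A\ \mathrm{odd}}M_{|A|}\,
    \EE\Bigl[\sigma\prod_{v\in A}\sigma_v\Bigr]\prod_{v\in A}y_v
  \]
  with the root, and the expectations here are positive. When all lengths equal
  $\gamma$ and all $y_v$ equal $m$, this is
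  $\Phi_0(m)=\alpha m-\beta m^3+O(m^5)$ with $\beta>0$. Fix $0<m\le\theta^L$ so
  small that $\Phi_0(m)>m$ and $0<m\Phi_0'(m)/\Phi_0(m)<1$.

  At this point the derivatives $\partial\log\Phi/\partial\log y_v$ are equal, by
  symmetry, so their absolute values sum to less than one. By continuity there
  are $\kappa<1$, $C$ and $0<\zeta\le\gamma/8$ such that $\Phi>0$,
  \[
    \sum_v\left|\frac{\partial\log\Phi}{\partial\log y_v}\right|\le\kappa
    \qquad\hbox{and}\qquad
    \sum_e\left|\frac{\partial\log\Phi}{\partial\gamma_e}\right|\le C
  \]
  whenever all $|\log(y_v/m)|$ and $|\gamma_e-\gamma|$ are at most $\zeta$.
  Choose $0<\epsilon\le\zeta/(2L)$ with $\kappa\zeta+C\epsilon\le\zeta$.

  We now define the estimator. If $W$ has a leaf at depth $j\le L$, take the
  state of one such leaf and multiply it by an independent sign of mean
  $m/\theta^j$. Then $|\log(y_W/m)|\le2L\epsilon\le\zeta$. Otherwise take the
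  majority of the estimators of the $N$ subtrees at depth $L$, and multiply it by
  an independent sign of mean $m/\Phi_0(m)$. By induction and the mean value
  theorem, $|\log(y_W/m)|\le\kappa\zeta+C\epsilon\le\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}(ii)]
  Start with the leaves as $n$ rooted trees. While more than three trees remain,
  find the pair $W,W'$ for which the average of $\hat\sigma_W\hat\sigma_{W'}$
  over the sites is largest, and join them under a new root. Join the last three
  at a vertex.

  Suppose that the current trees are clades of the true tree with their stems
  removed, and that there are at least four of them. Some two of their roots are
  then two edges apart, and joining any such pair gives another clade. All other
  pairs of roots are at least three edges apart. At each site the mean of
  $\hat\sigma_W\hat\sigma_{W'}$ is $y_Wy_{W'}$ times the fidelity of the path
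  between the roots. It is thus at least $m^2e^{-2\zeta-4\gamma-4\epsilon}$ for a
  pair of the first kind, and at most $m^2e^{2\zeta-6\gamma+6\epsilon}$ for a
  pair of the second kind. Because $4\zeta+10\epsilon<2\gamma$, these bounds are
  separated by a positive gap which does not depend on $n$.

  We may suppose that the auxiliary coins are tossed in advance, for every site
  and every clade of the true tree. There are $O(n^2)$ pairs of disjoint clades.
  By Hoeffding's inequality, $O(\log n)$ sites suffice to bring all of their
  averages within a third of the gap of their means, with probability at least
  $1-1/n$. On this event every step is correct.
\end{proof}

\noindent{\bf Remark} \ The negative results carry over to DNA. The Kimura three
parameter process is the sum, in ${\mathbb Z}_2\times{\mathbb Z}_2$, of three
independent two state processes, one for each type of substitution. Taking three
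independent copies of our mixtures gives the non-identifiable examples of
Theorems~\ref{thm:nni} and~\ref{thm:width}(ii), and the superpolynomial bound of
Theorem~\ref{thm:length}(i), when the expected number of substitutions of each
type on each edge ranges over $[f,g]$. In contrast, single-tree mixtures under
the Jukes--Cantor and Kimura two parameter models always identify the topology
\cite{SV}.

\section{Conclusion}

Under the CFN model, the overlap of mixture polytopes does not depend on extreme
branch lengths, but it can be removed by bounds which do not involve the number
of taxa. For short branches the condition is exactly (\ref{eq:main}), which asks
roughly that the shortest branch exceed the square of the longest. For long
branches what matters is the difference $g-f$, and at $\log2$ the ambiguity
spreads to the whole deep structure of the tree. Even where the tree is
identifiable, the slightest heterotachy rules out reconstruction from
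polynomially many sites once branches exceed the Kesten--Stigum length.

Two questions are left open. When $g>1/25$ and
$\tanh(f/2)<e^{g-f}-1\le\sqrt{\tanh f}$, we have separated each tree from its
nearest neighbors but not from all other trees, so we do not know whether
(\ref{eq:main}) is sufficient there. We also do not know whether the lower bound
of Theorem~\ref{thm:length}(i) is of the right order, or whether the true
requirement is exponential in a power of $n$.

\end{document}
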